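\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,framed}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Testing Bayesian Networks with Hidden Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study identity and closeness testing of Bayesian networks in which some nodes are never observed. Consider two sparse networks with $n$ observed nodes and a bounded number of hidden nodes, whose observed nodes have conditional probabilities bounded away from $0$ and $1$. We prove that if their observed distributions are $\eps$-far, then they differ noticeably on a marginal of $\mathrm{polylog}(1/\eps)$ variables. The two graphs may be unknown and unrelated, and no identifiability or separation is assumed. This gives a closeness tester that runs in polynomial time for every fixed $\eps$. With arbitrarily many hidden nodes, boundedly many in each confounded component, the time is quasi-polynomial. For identity testing with $h$ hidden nodes and compatible node orders we obtain time $n^{O(h+\log(1/\eps))}$, and the dependence on $h$ is optimal for statistical query algorithms. We also show that one hidden node can make testing need nearly as many samples as learning, even on a known graph.
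\end{abstract}

\section{Introduction}

\subsection{Background}

Deciding whether two arbitrary distributions on $\{0,1\}^n$ coincide takes $2^{\Omega(n)}$ samples. Canonne, Diakonikolas, Kane and Stewart~\cite{CDKS17} and Daskalakis and Pan~\cite{DP17} showed that polynomial time is enough for Bayesian networks (Bayes nets) of bounded in-degree with a common node order. The order assumption was later removed~\cite{CY24,CPSY26}. These results rest on locality: two such nets that are far apart already disagree on a few variables. A tester can therefore examine all small sets of variables without finding the graph. This matters because finding the graph is NP-hard~\cite{CHM04}.

All of these testers need every node to be observed. In practice a net often has hidden nodes, such as an unrecorded subpopulation or a common cause of many measurements. One hidden node with many children can make the observed distribution dense, and its parameters need not be identifiable.

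\subsection{This Work: Testing Partially Observed Networks}

The authors of~\cite{CDKS17} ask which families of graphical models have efficient testers, and when testing is cheaper than learning. We take up both questions in the presence of hidden nodes.

\begin{question}\label{q:main}
Can Bayes nets with hidden nodes and unknown graphs be tested efficiently? How many observed variables must be examined jointly to tell two such nets apart?
\end{question}

Learning the two nets first does not answer this. For unknown graphs of unbounded out-degree, we know of no polynomial-time learner even when nothing is hidden. We show that locality survives all the same, under the balancedness condition of~\cite{CDKS17} with a constant parameter.

\subsection{Related Work}

\paragraph{Computer Science}
Further results on testing fully observed nets appear in~\cite{BCY22}. With hidden nodes, efficient testers are known for latent tree Ising models~\cite{CDDK23}. The testers of~\cite{ABDK18} use interventions, and bound the number of \emph{observed} nodes in a confounded component. Mixtures of $k$ product distributions can be learned in polynomial time for fixed $k$~\cite{FOS08}, and they are robustly determined by marginals of order $2k$~\cite{CM19}. The latter is the closest predecessor of Theorem~\ref{thm:few}; it concerns nets with no edges between observed nodes. For mixtures of nets that do have such edges, the algorithm of~\cite{GMRS23} needs a known graph of bounded total degree and separated components. The algorithm of~\cite{AHHK12} for mixtures of trees needs an isolated node and rank conditions. The sample complexity of learning with hidden nodes on a fixed graph was bounded in~\cite{Das97}.

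\paragraph{Statistics}
Nets with hidden nodes are usually fitted by variants of EM~\cite{Fri98}. Identifiability is known for generic parameters in several models~\cite{AMR09}, and the classical asymptotics of likelihood ratio tests can fail at singular parameters~\cite{Drt09}. Checking a model on data completed by imputed latent values is established practice~\cite{GVV05}. Our identity tester is a version of that check with a worst-case guarantee.

\subsection{Basic Notation and Definitions}

A \emph{net} is a directed acyclic graph with a random bit at each node. Each node has a table that gives the probability that its bit is $1$ for each value of its parents. There are $n\ge2$ \emph{observed} nodes, and the other nodes are \emph{hidden}. We identify a net with the distribution of its observed bits.

A net has \emph{degree $d$} if every node has at most $d$ observed parents; we take $d\ge1$. Hidden parents are not counted, and out-degrees are unrestricted. In particular, a mixture of $2^h$ nets on a common graph is a net with $h$ hidden nodes.

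\begin{definition}
A net is \emph{$c$-balanced} if all table entries of its observed nodes lie in $[c,1-c]$. The tables of hidden nodes are arbitrary.
\end{definition}

\begin{definition}[cf.~\cite{TP02}]
Join two hidden nodes if they are adjacent or have a common observed child. The connected components of the resulting graph are the \emph{confounded components}.
\end{definition}

A \emph{tester} must accept if $P=Q$ and reject if $\|P-Q\|_1>\eps$, each with probability at least $2/3$. In \emph{closeness} testing it has samples from both nets. In \emph{identity} testing it has samples from $P$ and the graph and tables of $Q$. Throughout, $0<\eps\le1$, $0<c\le1/2$, $\log$ is binary, and $\chi_S(x)=\prod_{s\in S}(-1)^{x_s}$.

\section{Our Results and Techniques}

\subsection{Main Results}

Our main result answers Question~\ref{q:main} for a bounded number of hidden nodes.

\begin{theorem}[Testing Closeness with Few Hidden Nodes]\label{thm:few}
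For all $c,d,h$ there is a constant $C$ such that the following holds with $r=\lceil\log^C(4/\eps)\rceil$. Let $P,Q$ be $c$-balanced nets of degree $d$, each with at most $h$ hidden nodes. If $\|P-Q\|_1>\eps$, then
\[
|\E_P\chi_S-\E_Q\chi_S|>n^{-4r}\quad\text{for some $S$ with }|S|\le r.
\]
Hence closeness of such nets can be tested with $n^{O(r)}$ samples and time.
\end{theorem}

The order $r$ does not depend on $n$. The two graphs need not share any edge or any topological order, and hidden nodes may sit anywhere in them. At the price of polylogarithmic order, the number of hidden nodes can be unbounded.

\begin{theorem}[Testing Closeness with Many Hidden Nodes]\label{thm:many}
Theorem~\ref{thm:few} holds with $r=\lceil\log^C(4n/\eps)\rceil$ for nets with any number of hidden nodes, provided that each confounded component contains at most $h$ of them.
\end{theorem}

A component may still have any number of observed children.

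For identity testing we can make the exponent linear in $h$, and drop balancedness for the unknown net. Call two nets \emph{compatible} if the observed nodes can be ordered so that, in both graphs, every edge between observed nodes points forward. This is automatic if one of the nets has no such edges, as for product distributions and latent class models.

\begin{theorem}[Testing Identity]\label{thm:id}
Fix $c,d$. Let $Q$ be an explicit $c$-balanced net, and let $P$ be an unknown net compatible with $Q$, with arbitrary tables. If both have degree $d$ and at most $h$ hidden nodes, then identity can be tested with $n^{O(h+\log(2/\eps))}$ samples and time.
\end{theorem}

We complement these with three lower bounds, each for $\frac14$-balanced nets.

\begin{theorem}[Lower Bounds]\label{thm:lb}
Let $h\ge1$.
\begin{enumerate}
\item[(a)] There are pairs of nets with $h$ hidden nodes that agree on all marginals of order $2^{h+1}-2$, and whose $L_1$ distance tends to $2$ as $n\to\infty$.
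\item[(b)] A statistical query algorithm of tolerance $\tau$ that tests uniformity of nets with $h$ hidden nodes and in-degree $2$, for $\eps<1/2$, needs $\Omega\big(\tau^2\binom n{h+3}\big)$ queries.
\item[(c)] For $d\le n/2$ and $\eps\le1/18$, there is a known graph of in-degree $d$ with one hidden node on which testing uniformity needs $\Omega(2^dn/(d\eps^2))$ samples.
\end{enumerate}
\end{theorem}

By (a), the order in Theorem~\ref{thm:few} must be at least exponential in $h$, so marginals alone cannot give Theorem~\ref{thm:id}. Our testers use only statistical queries, and (b) shows that the exponent of Theorem~\ref{thm:id} is optimal for such algorithms at constant $\eps$.

Part (c) should be compared with the $O(2^{d/2}\sqrt n/\eps^2)$ samples that suffice on a known graph when nothing is hidden~\cite{CDKS17}. The nets in (c) have $O(2^dn)$ parameters, so a standard covering argument learns them from $\widetilde O(2^dn/\eps^2)$ samples. Thus one hidden bit removes almost all of the advantage of testing over learning.

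\paragraph{What is not proved}
Our upper bounds treat $c$ as a constant, and we do not know whether balancedness can be removed. The constant $C$ that our proof gives is doubly exponential in $h$, so Theorems~\ref{thm:few} and~\ref{thm:many} are not practical algorithms. The testers are not sample-optimal.

\subsection{Organization}

Section~\ref{sec:prelim} collects tools and Section~\ref{sec:overview} outlines the argument. Section~\ref{sec:log} proves the structural theorem on which closeness testing rests. Sections~\ref{sec:close} and~\ref{sec:id} give the testers and the lower bounds. The appendix proves two lemmas on polynomial approximation.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Low-degree functions}
A function $f\colon\{0,1\}^n\to\mathbb R$ has \emph{complexity $r$} if its degree is at most $r$ and $\|f\|_\infty\le n^r$. Complexities add under products, and a sum of $2^t$ functions of complexity $r$ has complexity $r+t$. A signed measure $\nu$ is \emph{$r$-negligible} if $|\sum_x\chi_S(x)\nu(x)|\le n^{-4r}$ whenever $|S|\le r$. There are at most $n^{2r}$ such sets, so Fourier expansion gives the following.

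\begin{fact}\label{fact:neg}
If $\nu$ is $r$-negligible and $f$ has complexity $r$, then $|\sum_xf(x)\nu(x)|\le n^{-r}$.
\end{fact}

For a subcube $\Lambda$, we write $f^\Lambda$ for $f$ with the coordinates fixed by $\Lambda$ substituted. Thus $f^\Lambda=f$ on $\Lambda$ and $\|f^\Lambda\|_\infty=\max_\Lambda|f|$.

\paragraph{Martingales}
Fix an order of the coordinates. For a distribution $R$, let $\rho_s(x)=\Pr_R[X_s=1\mid X_{<s}=x_{<s}]$. We call $R$ \emph{$c$-unpredictable} if every $\rho_s$ takes values in $[c,1-c]$. A \emph{unit sum} for $R$ is a function
\[
Y=\sum_s\theta_s(x_{<s})\,(x_s-\rho_s(x))\qquad\text{with}\qquad\sum_s\|\theta_s\|_\infty^2\le1 .
\]
We have $|Y|\le\sqrt n$. By the Azuma--Hoeffding inequality, for real $z$, $t>0$ and integers $q\ge1$,
\begin{equation}\label{eq:azuma}
\E_Re^{zY}\le e^{z^2/8},\qquad\Pr_R[|Y|\ge t]\le2e^{-2t^2},\qquad\E_RY^{2q}\le q^q .
\end{equation}

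\paragraph{Blocks and factors}
A \emph{block} of a net $P$ is a pair $(g,I)$. Here $g$ is a union of confounded components, and $I$ is a set of observed nodes that contains all observed children of $g$ and no child of any other hidden node.

Let $j$ range over the $k=2^{|g|}$ assignments to $g$. For $s\in I$, let $p^j_s(x)$ be the table entry of $s$ under $j$ and $x$. Put
\[
f_j(x)=\prod_{s\in I}p^j_s(x)^{x_s}(1-p^j_s(x))^{1-x_s}.
\]
Let $\phi_j(x)$ be the product of the table probabilities that the nodes of $g$ take the values $j$. Then $\phi_j$ depends on at most $d|g|$ coordinates, and $\sum_j\phi_j=1$. The \emph{factor} of the block is $F=\sum_j\phi_jf_j$. If $P$ is $c$-balanced, then $c^n\le F\le1$.

Let $P_j$ be the net obtained by clamping $g$ to $j$; we call it a \emph{component} of the mixture, or simply component $j$. The tables outside the block do not involve $g$. Summing their product over the other hidden nodes gives a function $K(x)$ with
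\begin{equation}\label{eq:factor}
P_j=f_jK,\qquad P=FK=\sum_j\phi_jP_j .
\end{equation}
Order the observed nodes topologically. Under $P_j$ we have $\rho_s=p^j_s$ for $s\in I$. If $P$ is $c$-balanced then $P_j$ is $c$-unpredictable, because every $\rho_s$ is an average of table entries.

Two cases are used. If $g$ consists of all hidden nodes and $I=[n]$, then $F=P$. In general, $P$ is the product of at most $n$ factors: one for each confounded component with observed children, and one for the observed nodes with no hidden parent.

\paragraph{Two polynomials}
Put $\kappa=c^{2d}/2$ and $\beta=\lceil300/\kappa^2\rceil$. The next two lemmas use standard approximation theory and are proved in the appendix.

\begin{lemma}[Filter]\label{lem:filter}
For every integer $N\ge1$ there is a polynomial $\Phi_N$ of degree at most $\beta N$ such that
\begin{enumerate}
\item[(i)] $0\le\Phi_N(z)\le\max(1,|z|)^{\beta N}$ for all real $z$;
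\item[(ii)] $\Phi_N(z)\le\min\{1,(5z/\kappa)^{2N}\}$ for $|z|\le3$;
\item[(iii)] $\Phi_N(z)\ge1-2e^{-N/4}$ for $\kappa/2\le z\le3$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Log-sum-exp]\label{lem:lse}
Let $\pi$ be a probability vector with at most $k$ entries, and let $\lambda(y)=\ln\sum_m\pi_me^{y_m}$. Let $b$ be an integer, sufficiently large in terms of $k$, and let $N_0=8b^7$. There is a polynomial $\ell$ of degree at most $N_0$ such that, for all real vectors $y$,
\[
0\le\lambda(y)-\ell(y)\le2e^{-b}+2\,(4\|y\|_2/b^6)^{N_0}.
\]
\end{lemma}

\section{From Observed to Hidden Nodes: an Overview}\label{sec:overview}

If nothing is hidden, $\ln P$ and $\ln Q$ are polynomials of degree $d+1$. When small marginals agree, $\sum(P-Q)\ln(P/Q)$ therefore vanishes, and $P=Q$. This is a form of the entropy argument of~\cite{CDKS17,CY24}. It treats each net separately, so it never has to compare the two graphs.

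With hidden nodes, $\ln P$ is a log-sum-exp of polynomials and can have full degree. However, the argument only needs a low-degree \emph{lower bound} on $\ln P$ that is nearly tight under $P$. This is in the spirit of the sandwiching polynomials of pseudorandomness~\cite{Baz09}.

We group the components $P_j$ into clusters. Within a cluster the log-likelihood ratios are concentrated, so log-sum-exp can be replaced by a polynomial. Polynomial approximation around each cluster is also used for Gaussian mixtures~\cite{GKL24,CKS24}, where the clusters are learned. Our tester learns nothing, so the clusters must be told apart by polynomials too. Two obstacles arise.

First, how much two components differ depends on which parental configurations occur in the sample. Balancedness lets us make this quantity stable up to a constant factor by conditioning on a few nodes. The proof is a weighted form of the classical alternative for narrow DNFs: there are either many disjoint terms or a small hitting set~\cite{LV96,Tre04}.

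Second, the polynomial built for one cluster can be as large as a power of $n$ on another. We cancel it with a filter that vanishes to high order there. That filter is in turn large on more distant components. We resolve this by sorting the components by distance and letting the degrees of the filters grow geometrically.

\section{Approximating the Log-Likelihood}\label{sec:log}

\subsection{A Regularity Lemma}

In this subsection, $O(\cdot)$ hides dependence on $c$ and $d$ only. Let $\Delta_1,\dots,\Delta_n$ be functions of at most $2d$ coordinates each. For a point $x$ and a subcube $\Lambda$, define
\[
H(x)=\sum_s\Delta_s(x)^2,\qquad\sigma(\Lambda)^2=\sum_s\max_\Lambda\Delta_s^2 .
\]
Given a decision tree, call $x$ \emph{regular} if $H(x)\ge\kappa\,\sigma(\Lambda)^2$, where $\Lambda$ is the leaf containing $x$. Refining the tree preserves regularity.

\begin{lemma}\label{lem:reg}
For every integer $L\ge1$ there is a decision tree of depth $O(L)$ with the following property. For every $c$-unpredictable $R$ there is a function $B\ge0$ with $\E_RB\le e^{-L}$ and $B\ge1$ at every irregular point. If $R$ is a fully observed net of degree $d$, ordered topologically, then $B$ has complexity $O(L)$.
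\end{lemma}

\begin{proof}
Expand each $\Delta_s^2$ over the assignments to its coordinates. This writes $H$ as a positively weighted sum of conjunctions of at most $2d$ literals. The total weight of the conjunctions that meet $\Lambda$ is at least $\sigma(\Lambda)^2$. The \emph{load} of a variable is the total weight of the conjunctions that mention it.

\emph{Splitting.} Given weighted nonempty conjunctions and a number $M\ge1$, we split their weights into a \emph{spread part} and a \emph{remainder}, and choose a set $S$ of at most $2dM$ variables, so that:
\begin{itemize}
\item if the spread part has total weight $w$, then its loads are at most $w/M$;
\item every conjunction in the remainder mentions a variable of $S$.
\end{itemize}
For $\theta>0$, go through the conjunctions in a fixed order, and take from each as much weight as is possible while keeping all loads at most $\theta$. The total $w(\theta)$ taken is bounded and continuous in $\theta$. Let $S$ be the set of variables of load exactly $\theta$. Then $|S|\le2d\,w(\theta)/\theta$, and every conjunction not taken in full mentions $S$.

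If $w(\theta)=M\theta$ for some $\theta$, we are done. Otherwise $w(\theta)<M\theta$ for all $\theta$. Take $\theta$ below the smallest weight. Then every conjunction mentions $S$, and we let the spread part be zero.

\emph{The tree.} Put $t_0=0$, and for $i=1,\dots,2d$ put
\[
q_i=L+t_{i-1}+2d,\qquad M_i=\lceil2ed\,q_i/\kappa^2\rceil,\qquad t_i=t_{i-1}+2dM_i .
\]
The tree is built in $2d$ rounds, and initially all weight is in the remainder. In round $i$, at each current leaf, restrict the remainder to the leaf: discard contradicted conjunctions, delete satisfied literals, and set aside conjunctions that have become empty. Split the rest with $M=M_i$, and query $S$. Each round shortens every conjunction of the remainder, so only empty ones are left at the end. The depth is at most $t_{2d}=O(L)$.

\emph{A spread part is usually large.} Consider a spread part $D(x)=\sum_aw_a\one_{C_a}(x)$ of total weight $w$ from round $i$. Let $\Psi_s$ be obtained from $D$ by replacing every literal on a variable after $s$ with the number $c$. Then $\Psi_0\ge2\kappa w$ and $\Psi_n=D$.

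The difference $\Psi_s-\Psi_{s-1}$ is a combination of $x_s-c$ and $1-x_s-c$. Its coefficients are nonnegative functions of $x_{<s}$ of degree less than $2d$, and their sum is at most the load of $s$. Since $c\le\rho_s\le1-c$, we have $x_s-c\ge x_s-\rho_s$ and $1-x_s-c\ge-(x_s-\rho_s)$. The squared loads sum to at most $2dw^2/M_i$. Hence there is a unit sum $Y$ for $R$ with
\[
D\ge2\kappa w+w\sqrt{2d/M_i}\;Y .
\]
In particular, $Y^2<eq_i$ implies $D\ge\kappa w$.

Let $B$ be the sum of $(Y^2/(eq_i))^{q_i}$ over all spread parts in the tree. By~\eqref{eq:azuma},
\[
\E_RB\le\sum_i2^{t_{i-1}}e^{-q_i}\le e^{-L}.
\]
Suppose that $B(x)<1$, and let $\Lambda$ be the leaf of $x$. Every spread part on the path to $\Lambda$ contributes at least a $\kappa$ fraction of its weight to $H(x)$. The conjunctions set aside contribute all of theirs. Together these weights include the full weight of every conjunction that meets $\Lambda$, so $x$ is regular.

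Finally, if $R$ is a fully observed net of degree $d$, each $Y$ has degree at most $3d$. This gives the complexity bound.
\end{proof}

\subsection{A Weighted Polynomial Lower Bound}

\begin{theorem}\label{thm:minor}
Fix $c,d,h$. Let $P$ be a $c$-balanced net of degree $d$, and let $F$ be the factor of a block with at most $h$ hidden nodes. For every $\delta\in(0,1/4]$ there are functions $W\ge0$ and $T$ of complexity $\log^{O(1)}(1/\delta)$ such that
\[
T\le W\ln F\ \text{ everywhere},\qquad\E_P(W\ln F-T)^2\le\delta,\qquad\E_P(W-1)^2\le\delta .
\]
\end{theorem}

In the proof, $O(\cdot)$ hides dependence on $c,d,h$. We use the notation of~\eqref{eq:factor}, and sums over $s$ range over $I$. Let $L=\ln(1/\delta)+O(1)$ be an integer, with the additive constant chosen large enough.

\paragraph{Leaves and clusters}
For each pair of components $j,m$, apply Lemma~\ref{lem:reg} to $\Delta_s=p^j_s-p^m_s$, and write $H_{jm}$ and $\sigma_{jm}$ for the corresponding quantities. Take a common refinement of the trees, and also query the coordinates on which the $\phi_j$ depend. The result has depth $t=O(L)$. Call $x$ regular if it is regular for all pairs. Every component gives probability $O(e^{-L})$ to the irregular points.

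Fix a leaf $\Lambda$. On it the $\phi_j$ are constants, and $\sigma_{jm}=\sigma_{jm}(\Lambda)$ satisfies the triangle inequality. Let $b_0=2(t+L)$ and $b_{i+1}=b_i^8$. For some $b\in\{b_0,\dots,b_{k^2}\}$, no $\sigma_{jm}$ lies in $(b,b^8]$. The relation $\sigma_{jm}\le b$ is then an equivalence relation, and we call its classes \emph{clusters}. A cluster is \emph{heavy} if it contains some $j$ with $\phi_j\ge e^{-b}$.

\paragraph{The polynomials of a heavy cluster}
Fix a heavy cluster $\cC$ and such a $j\in\cC$. Write
\[
\sigma_m=\sigma_{jm},\qquad y_m=\ln(f_m/f_j)=\ln(P_m/P_j),\qquad P_\cC=\sum_{m\in\cC}\phi_mP_m,\qquad\phi_\cC=\sum_{m\in\cC}\phi_m .
\]
Apply Lemma~\ref{lem:lse} with $\pi_m=\phi_m/\phi_\cC$ to the vector $y=(y_m)_{m\in\cC}$, and set
\[
T_\cC=\ln f_j+\ln\phi_\cC+\ell(y).
\]
On $\Lambda$, the error of $T_\cC$ is
\begin{equation}\label{eq:gap}
\Gamma_\cC:=\ln F-T_\cC=\ln(P/P_\cC)+\big(\lambda(y)-\ell(y)\big)\ge0 .
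\end{equation}
List the components outside $\cC$ as $m_1,m_2,\dots$ in order of increasing $\sigma_m$. With $N_i=(1+\beta)^iN_0$, define
\[
Z_m=\sigma_m^{-2}\sum_s(p^j_s-p^m_s)^\Lambda\,(x_s-p^m_s),\qquad W_\cC=\prod_i\Phi_{N_{i-1}}(Z_{m_i}).
\]
Note that $N_k=O(b^7)$. Finally, let
\[
W=\sum_{\Lambda,\cC}\one_\Lambda W_\cC,\qquad T=\sum_{\Lambda,\cC}\one_\Lambda W_\cC T_\cC,
\]
where the sums are over all leaves and their heavy clusters. Then $W\ge0$, and $T\le W\ln F$ by~\eqref{eq:gap}. The functions $\ln f_j$, $y_m$ and $Z_m$ have complexity $O(1)$. Hence $W$ and $T$ have complexity $O(b_{k^2}^7)=\log^{O(1)}(1/\delta)$. It remains to bound the two expectations.

\paragraph{The statistics under one component}
Keep $\Lambda,\cC,j$ fixed, and let $l$ be any component.

\begin{claim}\label{cl:stat}
There is a function $G$, the maximum absolute value of at most $2k$ unit sums for $P_l$, such that on $\Lambda$:
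\begin{enumerate}
\item[(i)] $|y_m|\le(2\sigma_m/c)(G+\sigma_l+\sigma_m)$ for all $m$;
\item[(ii)] $|Z_m-H_{jm}/\sigma_m^2|\le(G+\sigma_l)/\sigma_m$ for $m\notin\cC$;
\item[(iii)] $|Z_l|\le G/\sigma_l$ if $l\notin\cC$.
\end{enumerate}
\end{claim}

\begin{proof}
The $s$-th term of $y_m$ is $a_s(x_s-p^j_s)-e_s$. Here $a_s$ is the difference of the logits of $p^m_s$ and $p^j_s$, and $e_s$ is the Kullback--Leibler divergence between the two Bernoulli distributions. By balancedness,
\[
|a_s|\le\tfrac2c|p^m_s-p^j_s|,\qquad0\le e_s\le\tfrac2c(p^m_s-p^j_s)^2 .
\]
Write $x_s-p^j_s=(x_s-p^l_s)+(p^l_s-p^j_s)$. On $\Lambda$, the first part contributes $\sum_sa_s^\Lambda(x_s-p^l_s)$, which is $2\sigma_m/c$ times a unit sum for $P_l$. The second part contributes at most $2\sigma_m\sigma_l/c$, by Cauchy--Schwarz. This proves (i).

For (ii), write $x_s-p^m_s=(x_s-p^l_s)+(p^l_s-p^j_s)+(p^j_s-p^m_s)$ in the definition of $Z_m$, and argue in the same way. When $m=l$ the last two parts cancel, which gives (iii).
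\end{proof}

Put $V=C_1(G+\sigma_l+b)$ with $C_1=8\sqrt k/c$. Since $0\le H_{jm}\le\sigma_m^2$ on $\Lambda$, the claim gives, on $\Lambda$,
\begin{equation}\label{eq:V}
4\|y\|_2/b^6\le V/b^5,\qquad|Z_m|\le V\quad(m\notin\cC).
\end{equation}
Define the \emph{exceptional set} by $X=\Lambda$ if $l\notin\cC$, and by $X=\{x\in\Lambda:G>b^4\}$ if $l\in\cC$.

\begin{claim}\label{cl:exc}
$\E_{P_l}\big[\one_X\,(W_\cC V^{N_0})^4\big]\le e^{-b}$.
\end{claim}

\begin{proof}
By~\eqref{eq:V} and Lemma~\ref{lem:filter}(i), $V^{N_0}$ times the first $i$ filters is at most $V^{N_i}$. In particular, $W_\cC V^{N_0}\le V^{N_k}$ on $\Lambda$.

Suppose that $l\in\cC$. On $X$ we have $V\le3C_1G$. By Cauchy--Schwarz and~\eqref{eq:azuma}, the expectation is at most
\[
\big(\E_{P_l}(3C_1G)^{8N_k}\big)^{1/2}\,\Pr_{P_l}[G>b^4]^{1/2}\le\exp\big(O(b^7\log b)-b^8\big)\le e^{-b}.
\]

Now suppose that $l=m_i$, so $\sigma_l>b^8$. Consider first a point with $G\le\sigma_l$. Then $V\le3C_1\sigma_l$. Each later component $m$ has $\sigma_m\ge\sigma_l$, so $|Z_m|\le3$ and its filter is at most $1$. By Claim~\ref{cl:stat}(iii) and Lemma~\ref{lem:filter}(ii),
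\[
W_\cC V^{N_0}\le(3C_1\sigma_l)^{N_{i-1}}\Big(\frac{5G}{\kappa\sigma_l}\Big)^{2N_{i-1}}=(C_2G^2/\sigma_l)^{N_{i-1}},\qquad C_2=75C_1/\kappa^2 .
\]
At a point with $G>\sig\!\,ma_l$, we instead have $W_\cC V^{N_0}\le(3C_1G)^{N_k}\le(C_2G^2/\sigma_l)^{N_k}$. For both $q=N_{i-1}$ and $q=N_k$, the moment bound in~\eqref{eq:azuma} gives
\[
\E_{P_l}(C_2G^2/\sigma_l)^{4q}\le2k\,(4C_2q/\sigma_l)^{4q}\le e^{-b}/2,
\]
because $b^7\le q=O(b^7)$ and $\sigma_l>b^8$.
\end{proof}

\paragraph{The error of $T$}
We bound $\sum_{x\in\Lambda}\phi_lP_l\,W_\cC^2\Gamma_\cC^2$ for each $l$ with $\phi_l>0$.

We start with the exceptional set. Let $J=\ln(P/(\phi_lP_l))\ge0$. Since $(1+\ln v)^4=O(v)$ for $v\ge1$, we have $\sum_\Lambda\phi_lP_l(1+J)^4=O(1)$. Since $P_\cC\ge e^{-b}P_j$, we have $\ln(P/P_\cC)\le J+y_l+b\le J+V^2$. With Lemma~\ref{lem:lse} and~\eqref{eq:V}, this gives $\Gamma_\cC\le(1+J)V^{N_0}$. By Cauchy--Schwarz and Claim~\ref{cl:exc}, the set $X$ contributes $O(e^{-b/2})$.

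On $\Lambda\setminus X$ we have $l\in\cC$ and $G\le b^4$. There $|Z_m|\le2$ for all $m\notin\cC$, so $W_\cC\le1$. Also $V/b^5\le1/e$, so $\lambda(y)-\ell(y)\le4e^{-b}$. Sum over $l\in\cC$, and use $\ln^2(1+v)=O(\sqrt v)$. The total contribution is at most
\[
O(e^{-b})+2\sum_{\Lambda}P_\cC\ln^2(P/P_\cC)\le O(e^{-b})+O(1)\sum_{m\in\cC,\ m'\notin\cC}\ \sum_{\Lambda}\sqrt{P_mP_{m'}} .
\]
The inequality $\sqrt{pp'}+\sqrt{(1-p)(1-p')}\le e^{-(p-p')^2/2}$, applied one coordinate at a time from last to first, shows that
\[
\sum_x\sqrt{P_mP_{m'}}\;e^{H_{mm'}/2}\le1 .
\]
At regular points of $\Lambda$ we have $H_{mm'}\ge\kappa b^{16}$, so these points contribute at most $e^{-b}$ to the inner sum. At irregular points we use $\sqrt{P_mP_{m'}}\le P_m+P_{m'}$.

There are at most $2^t$ leaves, each with at most $k$ clusters and with $b\ge b_0$. Therefore
\[
\E_P(W\ln F-T)^2=O\big(2^te^{-b_0/2}+e^{-L}\big)=O(e^{-L})\le\delta .
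\]

\paragraph{The error of $W$}
Fix $\Lambda$ and $l$, and consider $\sum_\Lambda\phi_lP_l(W-1)^2$. By Claim~\ref{cl:exc}, each heavy cluster $\cC$ that does not contain $l$ has $\E_{P_l}[\one_\Lambda W_\cC^2]\le e^{-b}$. If the cluster of $l$ is not heavy, then $\phi_l<e^{-b}$, and the sum is $O(e^{-b})$.

Otherwise, let $\cC$ be the cluster of $l$; we must bound $(W_\cC-1)^2$. The set $X$ contributes $O(e^{-b})$, by Claim~\ref{cl:exc} and~\eqref{eq:azuma}. On $\Lambda\setminus X$ we have $0\le W_\cC\le1$. At the regular points of $\Lambda\setminus X$, Claim~\ref{cl:stat}(ii) puts every $Z_m$ in $[\kappa/2,2]$, so $W_\cC\ge1-e^{-b}$ by Lemma~\ref{lem:filter}(iii). Summing over leaves and components,
\[
\E_P(W-1)^2=O\big(2^te^{-b_0}+e^{-L}\big)\le\delta .
\]
This proves Theorem~\ref{thm:minor}. \qed

\section{Testing Closeness of Nets with Unknown Structure}\label{sec:close}

\subsection{Closeness Testing Algorithm}

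\begin{framed}
\noindent\textbf{Input:} the order $r$, and samples from $P$ and $Q$.
\begin{enumerate}
\item Draw $O(rn^{8r}\log n)$ samples from each net.
\item For every $S$ with $|S|\le r$, compute the two empirical means of $\chi_S$.
\item Reject if some pair differs by more than $n^{-4r}/2$. Otherwise accept.
\end{enumerate}
\end{framed}

By Hoeffding's inequality and a union bound, with probability $2/3$ this test accepts when $P=Q$ and rejects when $P-Q$ is not $r$-negligible. It therefore suffices to show that if $P-Q$ is $r$-negligible, then $\|P-Q\|_1\le\eps$. Both distributions are positive everywhere, by balancedness.

\begin{proof}[Proof of Theorem~\ref{thm:few}]
Let $\delta=(\eps/10)^4$. Apply Theorem~\ref{thm:minor} with $F=P$ to get $W,T$, and with $F=Q$ to get $W',T'$. Take $C$ so large that $n^{-r}\le\delta$ and that $W'T$, $WT'$, $(W-1)^2$ and $(W'-1)^2$ all have complexity $r$. By Fact~\ref{fact:neg},
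\[
\E_P(W'-1)^2\le2\delta,\qquad\E_Q(W-1)^2\le2\delta .
\]
Since $W'(W\ln P-T)\ge0$, we can drop its expectation under $Q$:
\begin{align*}
\sum_xWW'(P-Q)\ln P&=\sum_xW'T\,(P-Q)+\sum_xW'(W\ln P-T)(P-Q)\\
&\le\delta+\E_P\big[W'(W\ln P-T)\big]\le\delta+2\sqrt\delta .
\end{align*}
The last step is Cauchy--Schwarz, with $\E_PW'^2\le4$. Adding the same bound with the two nets exchanged gives
\[
\sum_xWW'\,(P-Q)\ln(P/Q)\le6\sqrt\delta .
\]
Every term of this sum is nonnegative, and $(P-Q)\ln(P/Q)\ge(P-Q)^2/(P+Q)$.

Let $\cG=\{W\ge\frac12,\ W'\ge\frac12\}$. Then $\sum_\cG(P-Q)^2/(P+Q)\le24\sqrt\delta$, so $\sum_\cG|P-Q|\le7\delta^{1/4}$ by Cauchy--Schwarz. By Markov's inequality, the complement of $\cG$ has mass at most $24\delta$ under $P+Q$. Hence $\|P-Q\|_1\le7\delta^{1/4}+24\delta\le\eps$.
\end{proof}

With many confounded components, the product of their weights $W$ would have large degree. Instead we remove each weight, by paying for higher accuracy.

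\begin{proof}[Proof of Theorem~\ref{thm:many}]
Write $P$ as a product of at most $n$ factors, each with at most $h$ hidden nodes. For one factor $F$, take $W,T$ from Theorem~\ref{thm:minor}, and put
\[
\widetilde T=T-n\ln(1/c)\big(\sqrt\delta+(W-1)^2/\sqrt\delta\big).
\]
We have $|\ln F|\le n\ln(1/c)$ and $|W-1|\le\sqrt\delta+(W-1)^2/\sqrt\delta$. It follows that $\widetilde T\le\ln F$ everywhere, and that $\E_P(\ln F-\widetilde T)=O(n\sqrt\delta)$.

Let $\delta$ be a small constant times $(\eps/n)^4$, and add up the functions $\widetilde T$ of all the factors. The sum $T_P$ has complexity $\log^{O(1)}(4n/\eps)$, and
\[
T_P\le\ln P,\qquad\E_P(\ln P-T_P)\le\eps^2/4 .
\]
If $P-Q$ is $r$-negligible and $C$ is large enough, then
\[
\sum_x(P-Q)\ln P\le\E_P(\ln P-T_P)+\sum_xT_P\,(P-Q)\le\eps^2/2 .
\]
The same holds with the nets exchanged. By Pinsker's inequality, applied in both directions, $\|P-Q\|_1^2\le\sum_x(P-Q)\ln(P/Q)\le\eps^2$.
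\end{proof}

\subsection{Lower Bound on the Order of Marginals}

\begin{proof}[Proof of Theorem~\ref{thm:lb}(a)]
We use the usual finite-difference construction. Let $k=2^h$. For $0\le i<2k$, let $R_i$ be the product distribution with all means equal to $\frac14+\frac i{4k}$. Give $R_i$ the weight $2^{2-2k}\binom{2k-1}i$. Let $P$ be the mixture over even $i$, and $Q$ the mixture over odd $i$. Each has $k$ components, so $h$ hidden nodes suffice.

For $|S|\le2k-2$, the mean $\E_{R_i}\chi_S$ is a polynomial in $i$ of degree at most $2k-2$. Its difference of order $2k-1$ vanishes, so $\E_P\chi_S=\E_Q\chi_S$. As $n\to\infty$, the fraction of ones in a sample identifies $i$ with probability tending to $1$. Hence $\|P-Q\|_1\to2$.
\end{proof}

\section{Testing Identity}\label{sec:id}

\subsection{Identity Testing Algorithm}

In this subsection, $O(\cdot)$ hides dependence on $c$ and $d$ only. By clamping all hidden nodes as in~\eqref{eq:factor}, write $Q=\sum_j\psi_jQ_j$ and $P=\sum_l\phi_lP_l$, each with at most $k=2^h$ terms. By compatibility, all the $Q_j$ and $P_l$ are fully observed nets of degree $d$ with one common topological order.

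Since $Q$ is explicit, we can compute the posterior probability $\omega_j=\psi_jQ_j/Q$ of each hidden state. These posteriors take the place of the filters.

\begin{framed}
\noindent\textbf{Input:} the net $Q$, the order $r=O(h+\log(2/\eps))$, and samples from $P$.
\begin{enumerate}
\item Draw $O(rn^{8r}\log n)$ samples from $P$, and generate as many from $Q$.
\item For all $j$, $e\in\{1,2\}$ and $|S|\le r$, compute the two empirical means of $\omega_j^e\chi_S$.
\item Reject if some pair differs by more than $n^{-4r}/2$. Otherwise accept.
\end{enumerate}
\end{framed}

For a pair $(j,l)$, let $q_s$ and $p_s$ be the tables of $Q_j$ and $P_l$. Put $\Delta_s=p_s-q_s$, and define $H$ and $\sigma$ as for Lemma~\ref{lem:reg}. The next lemma truncates an expansion into elementary symmetric polynomials, a device also used in~\cite{GMRTV12}.

\begin{lemma}\label{lem:ratio}
For every integer $N\ge1$ there is a function $A_{jl}\ge0$ of complexity $O(N)$ such that, for every subcube $\Lambda$,
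\[
\sum_{x\in\Lambda}|P_l-Q_jA_{jl}|\le2^{3-N}e^{10\sigma(\Lambda)^2/c^2}.
\]
\end{lemma}

\begin{proof}
Define $\xi_s\ge-1$ by
\[
(1+\xi_s)^2=1+\frac{\Delta_s(x_s-q_s)}{q_s(1-q_s)} .
\]
Then $\prod_s(1+\xi_s)^2=P_l/Q_j$ and $|\xi_s|\le|\Delta_s|/c$. Let $e_i$ be the $i$-th elementary symmetric polynomial in the $\xi_s$, and let $A_{jl}=(\sum_{i\le N}e_i)^2$.

Put $a=|\sum_s\xi_s|+\sum_s\xi_s^2$. For complex $z$ with $|z|=2$, we have
\[
\prod_s|1+z\xi_s|^2=\prod_s\big(1+2\xi_s\operatorname{Re}z+4\xi_s^2\big)\le e^{4a}.
\]
Cauchy's estimate gives $|e_i|\le2^{-i}e^{2a}$, and so $|A_{jl}-P_l/Q_j|\le2^{2-N}e^{4a}$.

Expanding the definition of $\xi_s$ shows that $a\le\sigma|Y|/c+2\sigma^2/c^2$ on $\Lambda$, where $\sigma=\sigma(\Lambda)$ and $Y$ is a unit sum for $Q_j$. By~\eqref{eq:azuma}, $\E_{Q_j}[\one_\Lambda e^{4a}]\le2e^{10\sigma^2/c^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
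As before, it suffices to assume that every $\omega_j^e(P-Q)$ is $r$-negligible and to show that $\|P-Q\|_1\le\eps$. Let $L=\lceil\ln(100k^2/\eps^2)\rceil$ and $\tau=e^{-L}$. Take $r$ to be a sufficiently large multiple of $L$, so that in particular $n^{-r}\le\tau$.

\emph{Distant components carry little mass.} Fix $(j,l)$. Apply Lemma~\ref{lem:reg} with $R=Q_j$ to get a tree of depth $t=O(L)$ and a function $B$. Put $u=L+t$, and call a leaf \emph{far} if $\sigma(\Lambda)^2>16u/\kappa^2$. For a far leaf, define
\[
Y_\Lambda=\frac1{\sigma(\Lambda)}\sum_s\Delta_s^\Lambda(x_s-q_s),\qquad Y'_\Lambda=\frac1{\sigma(\Lambda)}\sum_s\Delta_s^\Lambda(x_s-p_s).
\]
These are unit sums for $Q_j$ and $P_l$ respectively. At a regular point of $\Lambda$ we have $Y_\Lambda-Y'_\Lambda=H/\sigma(\Lambda)>4\sqrt u$. So one of the two exceeds $2\sqrt u$ in absolute value.

Let $\cG_{jl}$ be the set of points that lie in no far leaf and have $\psi_j\ge\tau$. Define
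\[
D=\one[\psi_j<\tau]+B+\sum_{\Lambda\text{ far}}\big(Y_\Lambda^2/(4u)\big)^u .
\]
This function is nonnegative and has complexity $O(L)$. Every point outside $\cG_{jl}$ has either $D\ge1$, or $|Y'_\Lambda|>2\sqrt u$ for some far leaf. The second event has $P_l$-probability at most $2^t4^{-u}\le\tau$. For the first, Fact~\ref{fact:neg} and $\omega_jQ=\psi_jQ_j$ give
\[
\sum_xD\,\omega_jP\le\tau+\sum_xD\,\psi_jQ_j\le4\tau .
\]
Since $\phi_lP_l\le P$ and $\omega_j\phi_l\le1$, we conclude that
\[
\sum_{x\notin\cG_{jl}}\omega_j\phi_lP_l\le5\tau .
\]

\emph{A test function.} By Lemma~\ref{lem:ratio}, some $N=O(L)$ makes $\sum_{\cG_{jl}}|P_l-Q_jA_{jl}|\le\tau$. Let
\[
\widehat P=\sum_{j,l}\one_{\cG_{jl}}\,\omega_j\phi_lQ_jA_{jl}\ge0 .
\]
Because $P=\sum_{j,l}\omega_j\phi_lP_l$, we have $\|\widehat P-P\|_1\le\eta$, where $\eta=6k^2\tau\le0.06\eps^2$. Moreover,
\[
\frac{\widehat P}Q=\sum_j\omega_j^2\sum_l\frac{\one_{\cG_{jl}}\phi_lA_{jl}}{\psi_j}.
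\]
The functions $\phi_l$ and $\psi_j$ depend on at most $dh=O(L)$ coordinates, and $\psi_j\ge\tau$ on $\cG_{jl}$. So each inner sum has complexity $O(L)$, and Fact~\ref{fact:neg} gives
\[
\sum_x(\widehat P/Q)(P-Q)\le k\tau\le0.01\eps^2 .
\]
On the other hand, let $\mu=\min(P,\widehat P)$, so that $\|\mu-P\|_1\le\eta$. Then
\[
\sum_x\frac{\widehat P}Q(P-Q)\ge\sum_x\frac{\mu^2}Q-1-\eta\ge\sum_x\frac{(\mu-Q)^2}Q-3\eta\ge\|\mu-Q\|_1^2-3\eta .
\]
Thus $\|\mu-Q\|_1^2\le0.19\eps^2$, and $\|P-Q\|_1\le\|\mu-Q\|_1+\eta\le\eps$.
\end{proof}

\subsection{Lower Bounds for Identity Testing}

Let $U$ be the uniform distribution. A statistical query of tolerance $\tau$ asks for the mean of a function $f\colon\{0,1\}^n\to[-1,1]$, and receives any answer within $\tau$ of it.

\begin{proof}[Proof of Theorem~\ref{thm:lb}(b)]
This is the sparse parity argument of~\cite{Kea98,BFJKMR94}. Choose a set $S$ of $h+3$ observed nodes. A chain of $h$ hidden nodes of in-degree $2$ computes the parity of the first $h+1$ of them. With probability $3/4$, the last node of $S$ equals the sum modulo $2$ of this parity and the remaining node of $S$. All other observed nodes are uniform. The resulting net is $P_S=U\cdot(1+\chi_S/2)$, which is at $L_1$ distance $1/2$ from $U$.

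For a query $f$ we have $\E_{P_S}f-\E_Uf=\hat f(S)/2$. By Parseval's identity, the answer $\E_Uf$ is valid for all but $1/(4\tau^2)$ of the sets $S$. Answer every query in this way, and take $S$ uniformly at random. An algorithm with $q$ queries then has advantage at most $q/\big(4\tau^2\binom n{h+3}\big)$, and a tester needs advantage $1/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}(c)]
We combine the pointer construction of~\cite{CDKS17} with a hidden sign. Write bits as $\pm1$. Let $n'=\lfloor n/d\rfloor\ge2$ and $\delta=\sqrt{9\eps/n'}\le1/2$.

There are $n'$ groups of nodes. Group $i$ consists of a uniform pointer $a_i$ of $d-1$ bits and an output $y_i$. Leftover nodes are uniform. The hidden node $J$ is a uniform sign, and
\[
\E[y_i\mid a_i,J]=\delta J\zeta_i(a_i),
\]
where $\zeta_i$ is a table of signs. Call this net $P_\zeta$.

\emph{Distance.} Let $\tan\alpha=1/\sqrt{n'}$, and consider the function $\cos\big(\alpha\sum_iy_i\zeta_i(a_i)\big)$. Its mean under $U$ is $\cos^{n'}\alpha\ge e^{-1/2}$. Under $P_\zeta$, this mean is multiplied by
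\[
\operatorname{Re}\big(1+\mathrm i\delta/\sqrt{n'}\big)^{n'}\le1-\frac{n'\delta^2}4+\frac{(n'\delta^2)^2}{24}\le1-\frac{n'\delta^2}5 .
\]
Hence $\|P_\zeta-U\|_1\ge\frac95e^{-1/2}\eps>\eps$.

\emph{Indistinguishability.} Let $\zeta,\zeta'$ be independent and uniformly random. Put $\gamma_i=2^{1-d}\sum_a\zeta_i(a)\zeta'_i(a)$ and $\gamma=\sum_i\gamma_i$. Then
\[
\sum_x\frac{P_\zeta P_{\zeta'}}U=\frac12\prod_i(1+\delta^2\gamma_i)+\frac12\prod_i(1-\delta^2\gamma_i)\le\cosh(\delta^2\gamma)\le e^{\delta^4\gamma^2/2}.
\]
The variable $\gamma$ is a weighted sum of independent signs, with variance $v=n'2^{1-d}$. So, for $m$ samples with $m\delta^4v<1$,
\[
1+\chi^2\big(\E_\zeta P_\zeta^{\otimes m}\,\big\|\,U^{\otimes m}\big)\le\E\,e^{m\delta^4\gamma^2/2}\le(1-m\delta^4v)^{-1/2}.
\]
If $m\delta^4v\le1/10$, the two distributions are at total variation distance less than $1/3$. A tester therefore needs $m=\Omega(1/(\delta^4v))=\Omega(2^dn/(d\eps^2))$ samples.
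\end{proof}

\appendix
\section{Omitted Proofs from Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Let $M=\lceil72N/\kappa^2\rceil\le73N/\kappa^2$, and put $\Phi_N=\varphi^2$, where
\[
\varphi(z)=\sum_{i\ge N}\binom Mi(z^2/9)^i(1-z^2/9)^{M-i}.
\]
The degree of $\Phi_N$ is at most $4M\le\beta N$.

For $|z|\le3$, the value $\varphi(z)$ is the probability that a $\mathrm{Bin}(M,z^2/9)$ variable is at least $N$. So it lies in $[0,1]$, and it is at most $\binom MN(z^2/9)^N\le(5z/\kappa)^{2N}$. This gives (ii).

For $\kappa/2\le z\le3$, the binomial has mean at least $2N$. The Chernoff bound gives $\varphi(z)\ge1-e^{-N/4}$, and (iii) follows.

For $|z|\ge3$, we have $|\varphi(z)|\le(2z^2/9)^M\le|z|^{2M}$. Together with (ii), this gives (i).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lse}]
We use two classical facts.
\begin{itemize}
\item Suppose that a function is analytic and bounded by $M$ inside the ellipse with foci $\pm1$ whose semi-axes sum to $\gamma>1$. Then its $i$-th Chebyshev coefficient is at most $2M\gamma^{-i}$ in absolute value~\cite[Theorem~8.1]{Tref13}.
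\item A polynomial of degree at most $N$ that is bounded by $M$ on $[-1,1]$ is bounded by $M(2|z|)^N$ at every real $z$ with $|z|\ge1$.
\end{itemize}

Let $\varrho=b^6$ and $\gamma=1+1/\varrho$. If $|\operatorname{Im}y_m|\le1$ for all $m$, then $\sum_m\pi_me^{y_m}$ has positive real part. So $\lambda$ is analytic there, and $|\lambda|\le\max_m|\operatorname{Re}y_m|+2$. The ellipse with parameter $\gamma$, scaled by $\varrho$, lies in this strip and has real parts at most $\varrho+1$ in absolute value.

Apply the first fact in each variable. The Chebyshev coefficient of $\lambda$ on the box $\|y\|_\infty\le\varrho$ with multi-index $\alpha$ is at most $2^k(\varrho+3)\gamma^{-|\alpha|}$. Let $\ell_0$ be the truncation of this series to total degree $N_0$. On the box,
\[
|\lambda-\ell_0|\le2^k(\varrho+3)\,\gamma^{-N_0/2}(1-\gamma^{-1/2})^{-k}\le\varrho^{O(k)}e^{-2b}\le e^{-b}.
\]
Outside the box, we have $|\lambda(y)|\le\|y\|_\infty$. The second fact, applied on the line through $0$ and $y$, gives $|\ell_0(y)|\le(\varrho+1)(2\|y\|_\infty/\varrho)^{N_0}$. Therefore, everywhere,
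\[
|\lambda-\ell_0|\le e^{-b}+(4\|y\|_2/\varrho)^{N_0}.
\]
The right side is a polynomial of degree $N_0$, since $N_0$ is even. Subtracting it from $\ell_0$ gives $\ell$.
\end{proof}

\end{document}
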